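# The Smoothing Technique Does Not Accelerate Black-Box First-Order Methods for Nonsmooth Min-Max Problems

Claude

*Autonomous unpublished manuscript*

The smoothing technique replaces a Lipschitz function by its average over a small ball and passes batched gradient estimates of that average to a first-order method. In convex minimization, this lowers the number of rounds from $\varepsilon^{-2}$ to $d^{1/4}\varepsilon^{-1}$. For saddle point problems (SPPs), the known methods of this type give no such gain. We ask whether a better first-order method, smoothing radius or batch size could produce one.

We show that the answer is negative. Consider any radius and any deterministic method that receives unbiased gradients of the smoothed function, with variance as small as any inverse polynomial. Up to logarithms, it needs $\min\{d,\varepsilon^{-2}\}$ rounds in the worst case, which is the complexity without smoothing. In particular, the subgradient rate $K^{-1/2}$ is optimal in dimension nearly linear in the number of rounds $K$, whereas earlier constructions need dimension at least $K^2$. We also treat strongly convex-strongly concave problems and decentralized methods.

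Keywords: saddle point problems, randomized smoothing, lower bounds, distributed optimization

## Introduction

We study the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y):=\frac1m\sum_{i=1}^m f_i(x,y),\tag{1}$$

where $\mathcal X,\mathcal Y$ are Euclidean balls of radius $R$ and total dimension $d$. Node $i$ holds a convex-concave $M$-Lipschitz function $f_i$.

In [Chen, Lobanov, Rogozin, 2023], each $f_i$ is averaged over a ball of radius $r$. The gradient of the average is estimated from function values, and the stochastic extra step method is applied. Accuracy $\varepsilon$ then costs $O(\sqrt d\,\kappa^2)$ rounds, where $\kappa=MR/\varepsilon$. For minimization, the same scheme with an accelerated method costs only $O(d^{1/4}\kappa)$ rounds.

The analysis of the extra step method uses only that the smoothed gradient is Lipschitz. This gradient is also bounded, and it is a convolution. Can some other first-order method exploit these properties and solve (1) in substantially fewer than $\min\{d,\kappa^2\}$ rounds?

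### Related work

Acceleration by randomized smoothing is due to [Duchi, Bartlett, Wainwright, 2012], and it was brought to distributed minimization in [Scaman et al., 2018]. In [Gasnikov et al., 2022], it is combined with the two-point estimator of [Shamir, 2017] into a black-box scheme. The scheme accepts any method designed for unbiased gradients of bounded variance, and this is the model we adopt. Section 3.4 of that paper attributes the weaker result for SPPs to the absence of acceleration for smooth SPPs.

The known lower bounds do not settle the question.

- The classical bound $\Omega(\min\{d,\kappa^2\})$ of [Nemirovsky, Yudin, 1983] concerns local oracles. The smoothed gradient is not local, and for minimization it does beat this bound.
- The bounds for smooth SPPs [Ouyang, Xu, 2021; Beznosikov, Samokhin, Gasnikov, 2020] use quadratics. Their smoothness constant is $O(M/R)$, so in the convex-concave case they give only $\Omega(\kappa)$ gradient evaluations.
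- The constructions for parallel minimization [Nemirovski, 1994; Bubeck et al., 2019] survive smoothing. The best of them gives $\Omega(\kappa^2)$ when $d\gtrsim\kappa^4$, up to logarithms. No minimization instance can give this for $d\ll\kappa^4$, because of the upper bound $O(d^{1/4}\kappa)$.
- The gradient-free bounds of [Dorn et al., 2026] count individual function values. They do not limit the number of rounds when batches are large.

We use the classical idea of a chain, which reveals one coordinate per query and is rotated against the method [Nemirovsky, Yudin, 1983; Nesterov, 2003; Carmon et al., 2020]. The closest construction we know is that of [Rudomanov et al., 2026] for $(L_0,L_1)$-Lipschitz variational inequalities. It also defines a chain implicitly, with values in a bounded set and a skew-symmetric coupling. That chain is a general monotone operator, and its late components vanish when the late coordinates are small. Ours comes from a saddle function, and its late components vanish only on average.

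### Our contribution

We prove that, for every smoothing radius, $K$ rounds of a deterministic first-order method leave a worst-case duality gap $\Omega(MR/\sqrt K)$ as soon as $d$ exceeds $K$ by a logarithmic factor. The variance of the oracle enters only through this logarithm. In the strongly convex-strongly concave case, the gap is $\Omega(M^2/(\mu K))$ and the squared distance to the solution is $\Omega(M^2/(\mu^2K))$.

It follows that the black-box smoothing scheme has round complexity $\widetilde\Theta(\min\{d,\kappa^2\})$ for SPPs. This separates SPPs from minimization. For example, when $d\asymp\kappa^2$, minimization takes $O(\kappa^{3/2})$ rounds and SPPs take $\widetilde\Theta(\kappa^2)$.

### Paper organization

The section "Definitions and conditions" fixes the model. The section "A chain that survives smoothing" constructs the hard function. The theorems are proved in "Lower bounds for centralized and decentralized methods", and their scope is described in "Discussion and future work".

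## Definitions and conditions

### Notation

The norm $\|\cdot\|$ is Euclidean, $B^d(r)$ is the ball of radius $r$ about the origin in $\mathbb R^d$, $t_+=\max\{t,0\}$, and $\mathbf 1$ is the all-ones vector. We write $N_Q(p)$ for the normal cone of a convex set $Q$ at $p$.

Throughout, $d=2D$, $\mathcal X=\mathcal Y=B^D(R)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $z=(x,y)$. The random vector $e=(e_x,e_y)$ is uniform on $B^d(1)$, and

$$\widetilde f(z):=\mathbb E f(z+re).$$

**Definition 1.** The duality gap is $\operatorname{gap}(\widehat z)=\max_{y\in\mathcal Y}f(\widehat x,y)-\min_{x\in\mathcal X}f(x,\widehat y)$.

**Definition 2.** An *$(r,\sigma)$-oracle* for $f$ answers a query $z\in\mathbb R^d$, using fresh randomness, with a vector $g$ such that

$$\mathbb E g=\nabla\widetilde f(z),\qquad \mathbb E\|g-\nabla\widetilde f(z)\|^2\leqslant\sigma^2 .$$

A batch of two-point estimates is such an oracle. Enlarging the batch decreases $\sigma$.

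**Definition 3.** In each round of a *$K$-round method*, every node makes one call to an $(r,\sigma)$-oracle for its function. The queries and the output $\widehat z\in\mathcal Z$ are arbitrary deterministic functions of all earlier answers at all nodes. The radius $r>0$ is fixed in advance and may depend on all the parameters.

The method is *centralized* if all nodes query the same point in each round. It is a *span method* if the $x$-part of every query and of the output is a linear combination of the $x$-parts of earlier answers, and likewise for $y$.

We consider two classes of functions.

**Condition 1.** *Each $f_i$ is convex in $x$, concave in $y$, and $M$-Lipschitz in each of $x$ and $y$ on the whole space.*

**Condition 2.** *Each $f_i-\frac\mu2(\|x\|^2-\|y\|^2)$ satisfies Condition 1, and $R=M/\mu$.*

Under Condition 2, each $f_i$ is $\mu$-strongly convex-strongly concave, and it is $2M$-Lipschitz in each variable on $\mathcal Z$. We denote the saddle point of (1) by $z^\star$.

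The last condition relates the dimension to the number of rounds. We have not optimized the constants.

**Condition 3.** *$K\geqslant1$, $0<\sigma\leqslant M$, and $d\geqslant CK\ln\dfrac{8mKM}{\sigma}$, where $C=6\cdot10^5$.*

## A chain that survives smoothing

We first explain the scales involved. Normalize a chain of length $n$ so that its Lipschitz constant, the target accuracy and the radius $r$ are all of order one. Smoothing then moves each coordinate by about $d^{-1/2}$.

The chains used for parallel minimization ignore late coordinates of size up to about $1/n$, which leads to the requirement $d\gtrsim n^2$. The late partial derivatives of our function will be *linear* in late coordinates of size up to about $n^{-1/2}$. Averaging cancels linear terms, so $d\gtrsim n$ will suffice, up to a logarithm. The difficulty is to keep this linearity for arbitrary early coordinates while the gradient stays bounded.

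### An auxiliary game

Fix $n\geqslant2$, and put $h=\dfrac1{24\sqrt n}$ and $I=[-4n-3,\,h]$. For $0\leqslant k\leqslant n$, let $\mathcal P_k$ be the set of $p\in\mathbb R^k$ such that

$$\sum_{j=i}^lp_j\geqslant-2h\quad\text{for all }1\leqslant i\leqslant l\leqslant k,\tag{2}$$

$$\sum_{j=1}^k(p_j-3h)_+\leqslant3.\tag{3}$$

The set $\mathcal P_0$ consists of the empty vector. Each $\mathcal P_k$ is convex and compact, and truncation to the first $k$ coordinates maps $\mathcal P_n$ into $\mathcal P_k$. Since $|p_j|\leqslant3h+(p_j-3h)_+$, we have

$$\|p\|\leqslant3h\sqrt n+3\leqslant4,\qquad \sum_j|p_j|\leqslant4n\qquad(p\in\mathcal P_k).\tag{4}$$

Given $x,y\in\mathbb R^n$ and $|v|\leqslant h$, we define a game $\Gamma_k(v)$. The maximizer chooses $p\in\mathcal P_k$ and $b=(b_0,\dots,b_k)\in I^{k+1}$. The minimizer chooses $q\in\mathcal P_k$ and $a=(a_0,\dots,a_k)\in I^{k+1}$. The payoff is

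$$\begin{aligned}\Phi={}&\tfrac12(a_0+2)^2+a_0b_0-\tfrac12(b_k+v)^2\\&+\sum_{i=1}^k\Big[p_i(x_i-a_i)-q_i(y_i-b_{i-1})+a_i(b_i-b_{i-1})+\tfrac14\big(q_i^2+2p_iq_i-p_i^2\big)\Big].\end{aligned}$$

It is continuous, concave in $(p,b)$ and convex in $(q,a)$, so the game has an equilibrium. Our hard function is

$$H(x,y):=\text{the value of }\Gamma_n(0).$$

**Lemma 1.** *The function $H$ has the following properties.*

1. *It is convex in $x$, concave in $y$ and $4$-Lipschitz in each of them.*
2. *If $H$ is differentiable at $(x,y)$, then $\nabla H(x,y)=(p,-q)$ for every equilibrium of $\Gamma_n(0)$.*
3. *$H(x,-\mathbf 1)-H(-\mathbf 1,y)\geqslant\frac18+x_j$ for all $x,y$ and all $1\leqslant j\leqslant n$.*

*Proof.* Take an equilibrium at $(x,y)$. Keeping the strategy of one player fixed gives, for all $x',y'$,

$$H(x',y)\geqslant H(x,y)+\langle p,x'-x\rangle,\qquad H(x,y')\leqslant H(x,y)-\langle q,y'-y\rangle.$$

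Together with (4), this proves the first two points.

For the third point, consider first the game at $(x,-\mathbf 1)$. Let the maximizer take $p$ equal to the $j$-th coordinate vector, $b_i=-1$ for $i<j$, and $b_i=0$ for $i\geqslant j$. By (2), for every $(q,a)$,

$$\Phi=\tfrac12(a_0+2)^2-a_0+x_j+\sum_{i>j}q_i+\tfrac12q_j+\tfrac14\|q\|^2-\tfrac14\geqslant\tfrac54+x_j-3h.$$

In the game at $(-\mathbf 1,y)$, let the minimizer take $q=0$ and $a=-\mathbf 1$. Then, for every $(p,b)$,

$$\Phi=\tfrac12-b_n-\tfrac12b_n^2-\tfrac14\|p\|^2\leqslant1.$$

Subtracting and using $3h\leqslant\frac18$ completes the proof. □

### Equilibrium conditions

The signed partial derivatives of the payoff in $\Gamma_k(v)$ are

$$\begin{aligned}
\xi_i&:=\partial_{p_i}\Phi=x_i-a_i-\tfrac12(p_i-q_i),&&1\leqslant i\leqslant k,\\
\zeta_i&:=-\partial_{q_i}\Phi=y_i-b_{i-1}-\tfrac12(p_i+q_i),&&1\leqslant i\leqslant k,\\
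\alpha_0&:=-\partial_{a_0}\Phi=-2-a_0-b_0,\\
\alpha_i&:=-\partial_{a_i}\Phi=p_i-(b_i-b_{i-1}),&&1\leqslant i\leqslant k,\\
\beta_i&:=\partial_{b_i}\Phi=q_{i+1}-(a_{i+1}-a_i),&&0\leqslant i<k,\\
\beta_k&:=\partial_{b_k}\Phi=a_k-b_k-v.
\end{aligned}$$

A feasible pair of strategies is an equilibrium if and only if

$$\xi\in N_{\mathcal P_k}(p),\qquad\zeta\in N_{\mathcal P_k}(q),\qquad\alpha_i\in N_I(a_i),\qquad\beta_i\in N_I(b_i)\quad(0\leqslant i\leqslant k).\tag{5}$$

We call $\alpha_i,\beta_i$ the *multipliers*. At an equilibrium, a positive multiplier forces its variable to equal $h$, and a negative one forces it to equal $-4n-3$.

Summing the definitions gives, for $0\leqslant i\leqslant k$, the identities

$$b_k=b_i+\sum_{j=i+1}^kp_j-\sum_{j=i+1}^k\alpha_j,\qquad b_k+v=a_i+\sum_{j=i+1}^kq_j-\sum_{j=i}^k\beta_j.\tag{6}$$

Adding them for $i=0$ gives

$$2b_k+v=-2+\sum_{j=1}^k(p_j+q_j)-\sum_{j=0}^k(\alpha_j+\beta_j).\tag{7}$$

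**Lemma 2.** *At any equilibrium of $\Gamma_k(v)$, all multipliers are nonnegative. If one of them is positive, then $\underline b:=\min\{b_k,b_k+v\}\geqslant-2h$.*

*Proof.* Order the multipliers as $\alpha_0,\beta_0,\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$. The first identity in (6) contains only multipliers that come after $\beta_i$. The second contains only multipliers that come after $\alpha_i$.

Suppose that some multiplier is positive, and take the last positive one. If it is $\beta_i$, then $b_i=h$, and (2) and (6) give $b_k\geqslant-h$. If it is $\alpha_i$, then $a_i=h$, and in the same way $b_k+v\geqslant-h$. Since $|v|\leqslant h$, in both cases $\underline b\geqslant-2h$.

If no multiplier is positive, then (2) and (7) give $2\underline b+h\geqslant2b_k+v\geqslant-2-4h$. Thus $\underline b\geqslant-2$ in all cases.

Now suppose that some multiplier is negative, and take the last negative one. Its variable equals $-4n-3$, and all later multipliers are nonnegative. By (4) and (6), $\underline b\leqslant-4n-3+4n=-3$, which is a contradiction. □

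### Linearity in the late coordinates

The next lemma is the main step. It places no restriction on the first $k$ coordinates.

**Lemma 3.** *Let $0\leqslant k<n$, and let $|x_j|,|y_j|\leqslant h/2$ for all $j>k$. Put $c_j=\frac12(x_j+y_j)$, $v_j=x_j-y_j$ and $v_{n+1}=0$. Then $\Gamma_n(0)$ has an equilibrium in which, for $k+2\leqslant j\leqslant n$,*

$$p_j=c_j-c_{j-1}+\tfrac12(v_j-v_{j+1}),\qquad q_j=c_j-c_{j-1}-\tfrac12(v_j-v_{j+1}).\tag{8}$$

*Proof.* Since $|v_{k+1}|\leqslant h$, we may take an equilibrium of the shorter game $\Gamma_k(v_{k+1})$. Extend it to $j=k+1,\dots,n$ by

$$a_j=c_j+\tfrac12v_{j+1},\qquad b_j=c_j-\tfrac12v_{j+1},\qquad p_j=b_j-b_{j-1},\qquad q_j=a_j-b_{j-1}-v_j.$$

The new $a_j,b_j$ lie in $[-h,h]\subset I$. For $j\geqslant k+2$ we have $b_{j-1}+v_j=a_{j-1}$, so $q_j=a_j-a_{j-1}$ and (8) holds. We check that the extension is an equilibrium of $\Gamma_n(0)$.

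*Partial derivatives.* All $\xi_i,\zeta_i,\alpha_i,\beta_i$ with $i\leqslant k$ keep their values. The only one whose formula changes is $\beta_k$, and

$$q_{k+1}-(a_{k+1}-a_k)=a_k-b_k-v_{k+1}.$$

For $j>k$ we have $\alpha_j=\beta_j=0$. In particular, $\beta_n=a_n-b_n=v_{n+1}=0$. Moreover,

$$p_j-q_j=v_j-v_{j+1},\qquad p_j+q_j=2c_j-2b_{j-1}-v_j,$$

so $\xi_j=x_j-c_j-\frac12v_j=0$ and $\zeta_j=y_j-c_j+\frac12v_j=0$.

Thus $\xi$ and $\zeta$ are the old normal vectors padded with zeros. Since truncation maps $\mathcal P_n$ into $\mathcal P_k$, conditions (5) hold for $\Gamma_n(0)$ provided that $p,q\in\mathcal P_n$. It remains to verify the two constraints.

*Constraint (2).* For $l\leqslant k$ it is inherited from the shorter game. By Lemma 2 all multipliers are nonnegative, so $p_j\geqslant b_j-b_{j-1}$ and $q_j\geqslant a_j-a_{j-1}$ for $1\leqslant j\leqslant n$. Hence, for $l>k$,

$$\sum_{j=i}^lp_j\geqslant b_l-b_{i-1}\geqslant-2h,\qquad\sum_{j=i}^lq_j\geqslant a_l-a_{i-1}\geqslant-2h.$$

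*Constraint (3).* Suppose first that some multiplier is positive. Lemma 2 gives $p_{k+1},q_{k+1}\leqslant h-\underline b\leqslant3h$, and all later entries are at most $2h$. The new entries therefore add nothing to the sum in (3).

Otherwise all multipliers vanish. Identity (7) for $\Gamma_n(0)$ gives

$$\sum_{j=1}^n(p_j+q_j)=2+2b_n\leqslant2+2h.$$

Since $q$ satisfies (2), we get $\sum_jp_j\leqslant2+4h$. Let $J=\{j:p_j>3h\}$. Its complement is a disjoint union of at most $|J|+1$ intervals, and (2) applies to each of them. Therefore

$$\sum_{j\in J}(p_j-3h)\leqslant2+4h+2h(|J|+1)-3h|J|\leqslant2+6h\leqslant3.$$

The same argument applies to $q$. □

Let $E_k$ be the subspace of pairs $(x,y)\in\mathbb R^n\times\mathbb R^n$ with $x_j=y_j=0$ for all $j>k$.

**Lemma 4.** *Let $\eta$ be a random vector in $[-h/2,h/2]^{2n}$ that has a density and zero mean. Put $G(w)=\mathbb E\nabla H(w+\eta)$. Then $G(E_k)\subset E_{k+1}$ for $0\leqslant k<n$.*

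*Proof.* Let $w\in E_k$. By Rademacher's theorem, $H$ is almost surely differentiable at $w+\eta$. By Lemmas 1 and 3, its partial derivatives with index $j\geqslant k+2$ are fixed linear forms in the coordinates of $w+\eta$ with index greater than $k$. These coordinates have zero mean. □

## Lower bounds for centralized and decentralized methods

### The oracle and the hard instances

All nodes will hold the same function. Put

$$\theta=\frac{\sigma^2}{8mKM^2}.$$

Condition 3 implies

$$4\cdot2^{-D}\leqslant8K\exp\Big(-\frac{d}{3\cdot10^5K}\Big)\leqslant\theta.\tag{9}$$

**Lemma 5.** *Let Conditions 1 and 3 hold. For each $z$, let $A_z\subset B^d(1)$ be a measurable set with $\mathbb P(e\notin A_z)\leqslant\theta$. Call*

$$\overline g(z)=\mathbb E[\nabla f(z+re)\mid e\in A_z]$$

*the typical answer at $z$. There is an $(r,\sigma)$-oracle for $f$ such that, with probability at least $7/8$, all answers in a run of a $K$-round method are typical.*

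*Proof.* The oracle draws $e$. It returns $\overline g(z)$ if $e\in A_z$, and the conditional mean of $\nabla f(z+re)$ over the complement of $A_z$ otherwise.

Since $f$ is Lipschitz, $\nabla\widetilde f(z)=\mathbb E\nabla f(z+re)$, so the oracle is unbiased. Both possible answers have norm at most $\sqrt2M$, so the variance is at most $8M^2\theta\leqslant\sigma^2$. A run contains $mK$ calls, and $mK\theta\leqslant1/8$. □

The next lemma covers all radii. For small $r$ it uses the chain. For large $r$ it uses a function whose solution is concealed by the averaging.

**Lemma 6.** *Let Condition 3 hold, and let $\rho>0$. Consider a $K$-round method with any radius $r>0$. Suppose that it is a span method, or that it queries at most $s\leqslant d/(8K)$ distinct points per round.*

*Then there are a function $f$ satisfying Condition 1, an $(r,\sigma)$-oracle for it, points $x^\circ,y^\circ\in B^D(\rho)$ and a unit vector $u\in\mathbb R^D$ such that*

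$$f(x,y^\circ)-f(x^\circ,y)\geqslant\frac M{4\sqrt K}\Big(\frac\rho{12}+\langle u,x\rangle\Big)\quad\text{for all }x,y,\tag{10}$$

*and the output of the method on $f_1=\dots=f_m=f$ satisfies $\langle u,\widehat x\rangle\geqslant0$ with probability at least $7/8$.*

*Proof.* We distinguish two cases.

**Small radius: $r\leqslant4\rho/\sqrt K$.** Let $n=2K$ and $\delta=\rho/\sqrt n$. Let $U,V$ be $D\times n$ matrices with orthonormal columns $U_j,V_j$, to be chosen below. Define

$$f(x,y)=\frac{M\delta}4H\Big(\frac{U^\top x}\delta,\frac{V^\top y}\delta\Big),$$

$$x^\circ=-\delta U\mathbf 1,\qquad y^\circ=-\delta V\mathbf 1,\qquad u=\frac1{\sqrt K}\sum_{j=K+1}^{2K}U_j.$$

By Lemma 1, $f$ satisfies Condition 1. Averaging the third point of that lemma over $K<j\leqslant2K$ gives

$$f(x,y^\circ)-f(x^\circ,y)\geqslant\frac M{4\sqrt K}\Big(\frac\rho{8\sqrt2}+\langle u,x\rangle\Big),$$

which implies (10).

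Put $\eta=\frac r\delta(U^\top e_x,V^\top e_y)$. For every $z$, let $A_z$ be the event $\|\eta\|_\infty\leqslant h/2$. For a unit vector $\nu$ and $\tau\geqslant0$, we have $\mathbb P(\langle\nu,e\rangle>\tau)\leqslant\exp(-d\tau^2/2)$. This is the spherical cap bound [Ball, 1997, Lemma 2.2], which passes to the ball by conditioning on $\|e\|$. Here

$$\tau=\frac{\delta h}{2r}=\frac\rho{96Kr}\geqslant\frac1{384\sqrt K}.$$

A union bound over $4n=8K$ one-sided events, together with (9), gives $\mathbb P(e\notin A_z)\leqslant\theta$. We use the oracle of Lemma 5.

The conditional law of $\eta$ given $A_z$ is symmetric and has a density. By rotational invariance, it does not depend on $U,V$. Let $G=(G_x,G_y)$ be the map of Lemma 4 for this law. The typical answer is

$$\overline g(z)=\frac M4\big(UG_x(w),\,VG_y(w)\big),\qquad w=\frac1\delta(U^\top x,V^\top y).\tag{11}$$

For a span method, take any $U,V$. Suppose that all answers are typical. By induction and Lemma 4, the answers of round $t$ lie in $\operatorname{span}(U_1,\dots,U_t)\times\operatorname{span}(V_1,\dots,V_t)$. Hence $\langle u,\widehat x\rangle=0$.

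For a general method, we choose the columns while simulating a run with typical answers. Once the queries of round $t\leqslant K$ are known, choose a unit vector $U_t$ orthogonal to $U_1,\dots,U_{t-1}$ and to the $x$-parts of all queries of rounds $1,\dots,t$. Choose $V_t$ in the same way, using the $y$-parts.

All later columns will also be orthogonal to these queries. So, for a query of round $t$, the vector $w$ in (11) lies in $E_{t-1}$ and is already determined. By Lemma 4, $G(w)\in E_t$. The answer (11) therefore involves only columns that have been chosen, and the simulation can continue.

After round $K$, choose the remaining orthonormal columns orthogonal to the corresponding parts of all queries and of the output. Each choice imposes at most $(s+2)K<D$ linear conditions, so it is possible.

With probability at least $7/8$, the actual run on the resulting $f$ coincides with the simulated one. In that case $\langle u,\widehat x\rangle=0$.

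**Large radius: $r>4\rho/\sqrt K$.** Write $x=(x_1,x')$ with $x'\in\mathbb R^{D-1}$, and put $\gamma=1/(4\sqrt K)$. Let $u$ be the first coordinate vector or its negative. Define

$$W(x)=\tfrac12\|x'\|+\gamma|x_1|-2\gamma\rho,\qquad f(x,y)=M\max\{W(x),\,\gamma\langle u,x\rangle\},$$

and let $x^\circ=-\rho u$, $y^\circ=0$. Condition 1 holds. Since $f(x^\circ,y)=-M\gamma\rho$ and $f(x,y^\circ)\geqslant M\gamma\langle u,x\rangle$, so does (10).

On the open set $\{\|x'\|>\rho/\sqrt K\}$ we have $f=MW$ for both signs of $u$. Let $A_z$ be the event that $z+re$ belongs to this set.

Outside $A_z$, a block of $D-1$ coordinates of $e$ lies in a ball of radius $1/4$, and the other $D+1$ coordinates lie in the unit ball. Since $B^{D-1}(1)\times B^{D+1}(1)\subset B^d(\sqrt2)$, comparing volumes gives

$$\mathbb P(e\notin A_z)\leqslant4^{-(D-1)}\,2^D=4\cdot2^{-D}\leqslant\theta.$$

We again use the oracle of Lemma 5. Its typical answers do not depend on the sign of $u$, so neither does the output of the run with typical answers. Choose the sign for which this output satisfies $\langle u,\widehat x\rangle\geqslant0$. □

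### Centralized case

**Theorem 1.** *Let Condition 3 hold. For every smoothing radius $r>0$ and every centralized $K$-round method, the following statements are true.*

- *In the convex-concave case, there are functions satisfying Condition 1 and $(r,\sigma)$-oracles for them such that, with probability at least $7/8$,*

$$\operatorname{gap}(\widehat z)\geqslant\frac{MR}{48\sqrt K}.$$

- *In the strongly convex-strongly concave case, there are functions satisfying Condition 2 and $(r,\sigma)$-oracles for them such that, with probability at least $7/8$,*

$$\operatorname{gap}(\widehat z)\geqslant\frac{M^2}{10^4\mu K}\qquad\text{and}\qquad\|\widehat z-z^\star\|\geqslant\frac M{2304\,\mu\sqrt K}.$$

*Proof.* Condition 3 gives $d\geqslant8K$, so Lemma 6 applies with $s=1$.

**Convex and concave.** Take $\rho=R$. Then $(x^\circ,y^\circ)\in\mathcal Z$, and (10) at the point $\widehat z$ gives the claim.

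**Strongly convex and strongly concave.** Let $f=f^0+\frac\mu2(\|x\|^2-\|y\|^2)$. Adding the known vector $(\mu x,-\mu y)$ turns an $(r,\sigma)$-oracle for $f^0$ into one for $f$. We may therefore regard the method as a method for $f^0$.

Choose $f^0$ by Lemma 6 with

$$\rho=\frac M{96\mu\sqrt K}\leqslant R.$$

The quadratic terms lower the left-hand side of (10) by at most $\mu\rho^2=\frac M{4\sqrt K}\cdot\frac\rho{24}$. Thus

$$f(x,y^\circ)-f(x^\circ,y)\geqslant\frac M{4\sqrt K}\Big(\frac\rho{24}+\langle u,x\rangle\Big)\quad\text{for all }x,y.\tag{12}$$

On the event $\langle u,\widehat x\rangle\geqslant0$, this gives $\operatorname{gap}(\widehat z)\geqslant\mu\rho^2=M^2/(9216\mu K)$.

At $z^\star$ the left-hand side of (12) is nonpositive, so $\langle u,x^\star\rangle\leqslant-\rho/24$. On the same event, $\|\widehat x-x^\star\|\geqslant\rho/24$. □

Two known methods match the convex-concave bound, so we can determine the complexity of the scheme in every dimension up to logarithms.

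**Corollary 1.** *Let $m=1$, $\kappa=MR/\varepsilon\geqslant24$ and $0<\sigma\leqslant M/\kappa^3$. Let $K^*$ be the least number of rounds for which some radius and some method guarantee $\mathbb E\operatorname{gap}(\widehat z)\leqslant\varepsilon$ for all functions satisfying Condition 1 and all $(r,\sigma)$-oracles. Then*

$$\min\Big\{\frac{\kappa^2}{55^2},\ \frac d{C\ln(8dM/\sigma)}\Big\}\leqslant K^*\leqslant O\big(\min\{\kappa^2,\ d\ln\kappa\}\big).$$

*Proof.* If $K\leqslant d/(C\ln(8dM/\sigma))$, then Condition 3 holds. The gap is nonnegative, so Theorem 1 gives $\mathbb E\operatorname{gap}(\widehat z)\geqslant MR/(55\sqrt K)$. This proves the lower bound.

For the upper bound, take $r=\varepsilon/(6M)$. Since $|\widetilde f-f|\leqslant\sqrt2Mr$, it suffices to reach expected gap $\varepsilon/2$ for $\widetilde f$. Stochastic gradient descent-ascent with averaging has expected gap $O((M+\sigma)R/\sqrt K)$ [Nemirovski et al., 2009, Section 3]. It therefore needs $O(\kappa^2)$ rounds.

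The second method is the center of gravity method with an accuracy certificate [Nemirovski, Onn, Rothblum, 2010]. We recall the argument to account for the noise. Let $g_t$ be the answer at $z_t$ with the sign of its $y$-part reversed, where $z_t$ is the centroid of

$$\mathcal Z_t=\{z\in\mathcal Z:\langle g_i,z_i-z\rangle\geqslant0\text{ for all }i<t\}.$$

By [Grünbaum, 1960], a cut through the centroid leaves less than $2/3$ of the volume. Put $\lambda=(2/3)^{K/d}$. If all $g_t$ are nonzero, then no set $(1-\lambda)z+\lambda\mathcal Z$ with $z\in\mathcal Z$ is contained in $\mathcal Z_{K+1}$. Hence

$$\max_{z\in\mathcal Z}\min_t\langle g_t,z_t-z\rangle\leqslant2\sqrt2R\lambda\max_t\|g_t\|.$$

This inequality is trivial if some $g_t$ is zero.

By the minimax theorem, there are convex weights $\omega_t$, determined by the answers, for which $\max_{z\in\mathcal Z}\sum_t\omega_t\langle g_t,z_t-z\rangle$ obeys the same bound. The largest oracle error has expectation at most $\sigma\sqrt K$. By convexity-concavity, the expected gap of $\sum_t\omega_tz_t$ for $\widetilde f$ is then at most

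$$4\lambda MR+6R\sigma\sqrt K.$$

Take $K=\lceil3d\ln(16\kappa)\rceil$. If $K\leqslant\kappa^2$, both terms are at most $\varepsilon/4$. Otherwise the first method already gives the stated bound. □

### Decentralized case

In a decentralized network, the nodes may query different points. Definition 3 allows unlimited communication between rounds, so the next result holds for every network.

**Theorem 2.** *Let Condition 3 hold. Both statements of Theorem 1 hold for every $K$-round span method. If also $d\geqslant8mK$, they hold for every $K$-round method.*

*Proof.* Repeat the proof of Theorem 1, using Lemma 6 either for span methods or with $s=m$. In the strongly convex-strongly concave case, the added vector $(\mu x,-\mu y)$ is blockwise a multiple of the query. By induction on the rounds, a span method for $f$ is therefore also a span method for $f^0$. □

Gossip steps and projections onto $\mathcal X$ and $\mathcal Y$ preserve blockwise spans. Thus the centralized and decentralized algorithms of [Chen, Lobanov, Rogozin, 2023], started at the origin, are span methods. So are their variants with momentum, anchoring or restarts.

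## Discussion and future work

We have shown that no choice of deterministic first-order method, radius or polynomial batch size lets the black-box smoothing scheme beat $\min\{d,\kappa^2\}$ rounds on SPPs by more than a logarithmic factor.

The proof has two immediate variants. First, the typical answer differs from $\nabla\widetilde f(z)$ by at most $2\sqrt2M\theta\leqslant\sigma$. The theorems therefore also hold, with probability one, for deterministic oracles with error at most $\sigma$. Second, Lemma 4 applies to each radius separately. The convex-concave bound thus persists if the method chooses a new radius in $(0,4R/\sqrt K]$ for every call.

The bounds are worst-case over oracles with a given positive variance, which is the form of guarantee that the smoothing scheme uses. They do not cover gradients of infinite precision. They also do not cover methods that exploit the particular distribution of the two-point estimator, or that process the individual samples of a batch, as [Bubeck et al., 2019; Jambulapati, Sidford, Tian, 2024] do for minimization.

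We do not know whether the bounds extend to methods that make random queries outside the span of earlier answers, or to methods that combine small and large radii in one run.
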